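# A Short Proof of Depth Separation for Tree Cascades via Balanced Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of decision trees can add $m$ residues modulo $p$ with a number of leaves linear in $m$. Anonymous (2026) showed that, for even $p$, a forest needs $2^{\Omega(\sqrt m)}$ leaves merely to approximate this sum. Their proof truncates the forest, converts it into a voting polynomial, and derives a correlation bound from a theorem of Aspnes et al. (1991). We give a direct proof that leaves the forest unchanged. One dimension count produces a weight on the correctly classified inputs under which every leaf is balanced between two labels, which no vote can allow. The proof takes less than a page, quotes no theorem, and improves the exponent by a factor of six. We also shorten the proofs for single trees and extend the forest bound to odd moduli.

## 1 Introduction

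Tree-based models can be enlarged by growing one tree, by letting many trees vote (Breiman, 2001), or by feeding predictions into later trees (Zhou & Feng, 2019). Anonymous (2026) separated these options on modular addition. Their main theorem, and the hardest part of the separation, is a lower bound for forests that are allowed to err. Its proof passes through several intermediate models and ends by citing a result from circuit complexity. This suggests two questions.

*Can the forest bound be read directly from the leaves?*

*Does a direct argument still need an even modulus?*

In this paper, we answer both questions by reweighting the inputs. Suppose that, under some weight, every leaf contains as much of class $y$ as of class $y'$. Then the vote margin between $y$ and $y'$ has the same average on both classes, so the forest errs somewhere on the support of the weight. However, if the forest is small and accurate, counting equations and unknowns gives such a weight that avoids all errors.

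Our contributions are as follows.

- We give a self-contained proof of the forest bound (Theorem 7, proved in Appendix D). It needs only a dimension count and the size of the middle binomial coefficient.
- We shorten the proofs of both single-tree bounds. As Table 1 shows, the whole separation is recovered with no loss in any parameter.
- We adapt the forest argument to odd moduli, a case left open by Anonymous (2026). The other proofs do not depend on this extension.

**Table 1:** Bounds on the number of leaves at error tolerance $\epsilon$, where $\gamma=1-2\epsilon$.

| Model | Anonymous (2026) | This paper |
|---|---|---|
| Cascades, upper bound | $(m-1)p^2$ | same (Theorem 5) |
| Trees, first lower bound | $p^m(1-2m\epsilon)$ | $p^m(1-2\epsilon)$ (Theorem 6) |
| Trees, second lower bound | $p^m\big(1-\frac{p\epsilon}{p-1}\big)^{p^2\ln p}$, $p\ge3$ | same, $p\ge 2$ (Theorem 6) |
| Forests, lower bound for even $p$ | $\frac{\gamma}{8}2^{\gamma\sqrt m/12}$ | $\frac{\gamma}{8}2^{\gamma\sqrt m/2}$ (Theorem 7) |
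| Forests, lower bound for odd $p$ | open | $\frac{\gamma}{8}2^{2\gamma\sqrt m/p^4}$ (Theorem 8) |

## 2 Related Work

**Depth separation.** Lyu et al. (2024) separated cascades from trees and from zero-error forests on generalized parity. Our first tree bound adapts their comparison of correct and incorrect points in a leaf. The closest work is Anonymous (2026). From it we retain the cascade construction, the use of Fourier expansion and Jensen's inequality for trees, the passage to a Boolean cube, and the union bound over deep leaves. None of its lemmas is assumed.

**Voting polynomials.** Aspnes et al. (1991) determined how well the sign of a low-degree polynomial can approximate parity. Their device is to square a low-degree polynomial that vanishes on the errors, and our weight comes from the same device. The simplification lies in applying it to individual leaves, so that neither their theorem nor a reduction to it is needed. The recent average-sensitivity bound of OpenAI (2026) offers another route to forest bounds, including for odd moduli, but it rests on a considerably longer operator argument.

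**Modular counting.** Barrington & Straubing (1994) used complex polynomials to extend the voting-polynomial method to other moduli. Our extension also uses complex characters. Its frequency set is of the type constructed by Kříž (1987) for $p=2$ and by Griesmer (2020) for prime $p$.

## 3 Preliminaries

We use the setting of Anonymous (2026). Write $[m]=\{1,\dots,m\}$ and $[p]_0=\{0,\dots,p-1\}$, where $m\ge1$ and $p\ge2$. The target on $\mathcal X=[p]_0^m$ is
$$c(x)=(x_1+\dots+x_m)\bmod p .$$
The *risk* of a predictor $h$ is $\Pr[h(x)\ne c(x)]$, over a uniform $x\in\mathcal X$ and any randomness in $h$.

**Definition 1 (Trees).** A tree branches on tests $x_i\le t$ and carries a label from $[p]_0$ at each leaf. We identify a leaf with the set of inputs reaching it. This set is a product of $m$ intervals, called its *sides*.

**Definition 2 (Forests).** A forest is a nonempty finite list of trees. Let $V_y(x)$ count the trees that output $y$ on $x$. The forest outputs a label maximizing $V_y(x)$, with ties resolved by a uniformly random priority order on the labels.

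**Definition 3 (Tree cascades).** A cascade is a finite sequence of trees in which each tree after the first may also test its predecessor's output. The last tree gives the prediction.

**Definition 4 (Approximation complexity).** Denote these three classes by $\mathcal H_{\rm T}$, $\mathcal H_{\rm F}$ and $\mathcal H_{\rm C}$. Then $\mathcal C(\mathcal H,\epsilon)$ is the least total number of leaves in a member of $\mathcal H$ with risk at most $\epsilon$.

## 4 Main Results

Subsections 4.1, 4.2 and 4.3 treat cascades, trees and forests in turn. Theorems 5–7 imply the theorems with the same numbers in Anonymous (2026).

### 4.1 Approximation Complexity Upper Bound for Tree Cascades

We first recall the easy side of the separation.

**Theorem 5.** *For $p\ge2$ and $m\ge2$, we have $\mathcal C(\mathcal H_{\rm C},0)\le(m-1)p^2$.*

Each layer adds one coordinate to the sum so far. Appendix B records this construction of Anonymous (2026).

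### 4.2 Approximation Complexity Lower Bound for Trees

A single tree is accurate only where its leaves are very small.

**Theorem 6.** *Let $p\ge2$.*

1. *If $0\le\epsilon<1/2$, then $\mathcal C(\mathcal H_{\rm T},\epsilon)\ge p^m(1-2\epsilon)$.*
2. *If $0\le\epsilon<(p-1)/p$, then $\mathcal C(\mathcal H_{\rm T},\epsilon)\ge p^m\big(1-\frac{p\epsilon}{p-1}\big)^{p^2\ln p}$.*

The first part holds because a leaf with more than one point is wrong on at least half of its points. For the second, we pair consecutive points on each side of a leaf. This replaces the trigonometric induction in the earlier proof. Appendix C gives the details.

### 4.3 Approximation Complexity Lower Bound for Forests

Voting can combine many inaccurate leaves into an accurate prediction, so forests need a different argument. The following is the main theorem.

**Theorem 7.** *For even $p$ and $0\le\epsilon<1/2$,*
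$$\mathcal C(\mathcal H_{\rm F},\epsilon)\ge\frac{1-2\epsilon}{8}\,2^{\frac{1-2\epsilon}{2}\sqrt m}.$$

The idea is as follows. On a suitable Boolean cube, the target is parity. Call a point bad if it is misclassified or lies in a leaf that fixes at least $k$ bits. If there are few bad points, some nonzero polynomial $f$ of degree at most $(m-k)/2$ vanishes on all of them. Under the weight $f^2$, every leaf is balanced: a leaf fixing at least $k$ bits has no weight, and in any other leaf even and odd points cancel. This contradicts the correctness of the vote on the support of $f$.

Thus one linear system disposes of the errors and the deep leaves together. The truncated forest, its polynomial representation, the cited approximation theorem, and the correlation estimate are no longer needed. These are Step 2 and Lemmas 10–12 of the earlier proof, and their case distinctions disappear with them. Appendix D contains the complete argument.

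Balanced leaves also make sense without parity, which gives the following extension.

**Theorem 8.** *For every $p\ge2$ and $0\le\epsilon<1/2$,*
$$\mathcal C(\mathcal H_{\rm F},\epsilon)\ge\frac{1-2\epsilon}{8}\,2^{2(1-2\epsilon)\sqrt m/p^4}.$$

The proof, in Appendix E, works on the whole grid and draws $f$ from a different space.

## 5 Conclusion and Future Work

**Conclusion.** The separation of cascades from forests follows from one dimension count, which balances all leaves on correctly classified inputs. The resulting proof is shorter, gives a better exponent, and extends to every fixed modulus.

**Future work.** Our argument stops at error $1/2$, whereas random guessing has error $1-1/p$. It would be useful to have an equally short proof for the remaining range, and to remove the dependence on $p$ from Theorem 8.

## A Preliminaries

Throughout, $\omega=e^{2\pi\mathrm i/p}$ and $\gamma=1-2\epsilon$. In each lower bound, $L$ is the number of leaves of a given model with risk at most $\epsilon$. We use one standard estimate.

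**Lemma 9.** *For $0\le j\le n$, we have $2^{-n}\binom nj\le1/\sqrt{n+1}$.*

*Proof.* With $t=\lceil n/2\rceil$, the maximum over $j$ is $\prod_{i=1}^t\frac{2i-1}{2i}$. Its square is at most $\prod_{i=1}^t\frac{2i-1}{2i}\cdot\frac{2i}{2i+1}=\frac1{2t+1}$. □

## B Complete Proofs for Theorem 5

*Proof of Theorem 5.* A tree with $p^2$ leaves can determine two variables in $[p]_0$ and output their sum modulo $p$. Let the first tree add $x_1$ and $x_2$. For $2\le d\le m-1$, let tree $d$ add $x_{d+1}$ to its predecessor's output. □

## C Complete Proofs for Theorem 6

*Proof of Theorem 6.* A leaf with more than one point splits into parallel axis-aligned segments of at least two points each. The target takes distinct values along a segment, so at least half of the leaf is misclassified. Such leaves therefore cover at most $2\epsilon p^m$ points. The other leaves cover at most $L$ points, which proves the first part.

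For the second part, put $\alpha=1/(p^2\ln p)<1$ and let $1\le j<p$. In an interval $I\subseteq[p]_0$ with $|I|\ge2$, disjoint pairs of consecutive integers cover at least two thirds of the points. Each pair satisfies $|\omega^{jt}+\omega^{j(t+1)}|\le2\cos(\pi/p)$. Since $1-\cos(\pi/p)=2\sin^2\frac{\pi}{2p}\ge2/p^2$,
$$\big|\mathbb E_{t\in I}\,\omega^{jt}\big|\le1-\tfrac23\big(1-\cos(\pi/p)\big)\le e^{-1/p^2}=p^{-\alpha}\le|I|^{-\alpha}.$$
The bound $|I|^{-\alpha}$ also holds when $|I|=1$. Hence a nonempty leaf $Q=I_1\times\dots\times I_m$ with label $y$ has accuracy
$$\Pr_{x\in Q}[c(x)=y]=\frac1p\sum_{j=0}^{p-1}\omega^{-jy}\prod_{i=1}^m\mathbb E_{t\in I_i}\,\omega^{jt}\le\frac1p+\frac{p-1}p|Q|^{-\alpha}.$$
Now let $Q$ be the leaf reached by a uniform input. Then $\mathbb E|Q|^{-1}\le L/p^m$, so Jensen's inequality gives
$$1-\epsilon\le\frac1p+\frac{p-1}{p}\Big(\frac L{p^m}\Big)^{\alpha}.$$
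Solving for $L$ proves the second part. □

## D Complete Proofs for Theorem 7

*Proof of Theorem 7.* **Step 1: choose a cube.** The cubes $\{u+\frac p2b: b\in\{0,1\}^m\}$, for $u\in\{0,\dots,\frac p2-1\}^m$, partition $\mathcal X$. By averaging, fix a priority order and a cube such that the forest errs on at most an $\epsilon$ fraction of the cube. We work on this cube, with coordinates $b$.

Put $\sigma(b)=(-1)^{b_1+\dots+b_m}$. The target is one label $y$ where $\sigma=1$ and another label $y'$ where $\sigma=-1$. Each leaf meeting the cube fixes some bits and leaves the rest free.

For an integer $k\ge1$, let $B$ consist of the misclassified points and all points of leaves that fix at least $k$ bits. Let $\mathcal S=\{S\subseteq[m]:|S|\le(m-k)/2\}$.

**Step 2: show that $|B|\ge|\mathcal S|$.** Suppose not. The functions $\chi_S(b)=\prod_{i\in S}(-1)^{b_i}$, $S\in\mathcal S$, are orthogonal and outnumber the points of $B$. So some linear combination $f\ne0$ of them, with real coefficients, vanishes on $B$. We claim that
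$$\sum_{b\in Q}\sigma(b)f(b)^2=0\qquad\text{whenever $Q$ is a leaf or the whole cube.}\tag{1}$$
If $Q$ fixes at least $k$ bits, then $f=0$ on $Q$. Otherwise, expand $f^2$ into products $\chi_S\chi_T$ with $S,T\in\mathcal S$. At least $k$ bits lie outside $S\cup T$, so one of them is free in $Q$. Flipping it preserves $Q$ and $\chi_S\chi_T$ but negates $\sigma$. Each product thus contributes zero, proving (1).

Let $M=V_y-V_{y'}\pm\frac12$, with the plus sign exactly when $y$ has priority over $y'$. This is a linear combination of leaf indicators and a constant, so (1) gives
$$\sum_b\sigma(b)M(b)f(b)^2=0 .$$
But $f$ is nonzero and supported outside $B$, where the forest is correct and hence $\sigma M>0$. The sum is therefore positive, a contradiction.

**Step 3: count.** A subset of $[m]$ lies in $\mathcal S$, or has its complement in $\mathcal S$, or has one of at most $k$ sizes strictly between $(m-k)/2$ and $(m+k)/2$. By Lemma 9, $2^m\le2|\mathcal S|+k2^m/\sqrt m$. The union bound and Step 2 now give
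$$\epsilon+L2^{-k}\ \ge\ \frac{|B|}{2^m}\ \ge\ \frac{|\mathcal S|}{2^m}\ \ge\ \frac12-\frac{k}{2\sqrt m}.$$
Taking $k=\lfloor\gamma\sqrt m/2\rfloor$ yields $L\ge\frac\gamma4 2^k$, which is also true if $k=0$ because $L\ge1$. Hence $L\ge\frac\gamma8 2^{\gamma\sqrt m/2}$. □

## E Complete Proofs for Theorem 8

*Proof of Theorem 8.* **Step 1: choose the frequencies.** Fix a priority order under which the risk is at most $\epsilon$, and an integer $k\ge1$. Call a side *proper* if it is not all of $[p]_0$. Let $B\subseteq\mathcal X$ consist of the misclassified points and all points of leaves with at least $k$ proper sides. Each such leaf has density at most $(1-1/p)^k\le2^{-k/p}$.

For $a\in\mathbb Z_p^m$, let $N_t(a)$ count the coordinates equal to $t$, and put
$$A=\{a\in\mathbb Z_p^m: N_0(a)\ge N_t(a)+k\text{ for all }t\ne0\}.$$
Write $\mathbf 1=(1,\dots,1)$. For $a,a'\in A$ and nonzero $j\in\mathbb Z_p$, the vectors $a+j\mathbf 1$ and $a'$ differ in at least $k$ coordinates. Indeed, $N_0-N_j$ is at most $-k$ at the first and at least $k$ at the second, and changing one coordinate changes it by at most $2$.

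**Step 2: show that $|B|\ge p|A|/2$.** Suppose not. Let $y\ne y'$ be the two target classes with the fewest points of $B$. Together they contain at most $2|B|/p<|A|$ such points. So some complex linear combination $f\ne0$ of the orthogonal functions $\omega^{a\cdot x}$, $a\in A$, vanishes at these points. Put
$$\sigma=\mathbb I\{c=y\}-\mathbb I\{c=y'\}=\frac1p\sum_{j=1}^{p-1}(\omega^{-jy}-\omega^{-jy'})\,\omega^{jc}.$$

Let $Q$ be $\mathcal X$ or a leaf with fewer than $k$ proper sides. For $a,a'\in A$ and $j\neq0$, the sum of $\omega^{(a+j\mathbf 1-a')\cdot x}$ over $Q$ factors over the sides. By Step 1, some full side has a nonzero frequency, so its factor is zero. Expanding $|f|^2$ gives
$$\sum_{x\in Q}\omega^{jc(x)}|f(x)|^2=0\qquad(1\le j<p).\tag{2}$$
Hence $\sum_Q\sigma|f|^2=0$. The same holds for every other leaf, since $\sigma f$ vanishes on $B$.

With $M$ defined as in Appendix D, it follows that $\sum_{\mathcal X}\sigma M|f|^2=0$. Wherever $\sigma f\ne0$, the forest is correct and the summand is positive. Such a point exists, because (2) with $Q=\mathcal X$ gives $\sum_{c(x)=y}|f(x)|^2=\frac1p\sum_{\mathcal X}|f|^2>0$. This is a contradiction.

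**Step 3: count.** A vector outside the $p$ translates $A+t\mathbf 1$ has $|N_s-N_t|<k$ for some $s\ne t$. Fix such a pair of symbols and let $a$ be uniform. Then $n=N_s+N_t$ has law $\mathrm{Bin}(m,2/p)$, so
$$\mathbb E\frac1{n+1}=\int_0^1\Big(1-\frac2p+\frac{2z}p\Big)^m dz\le\frac p{2m}.$$
Given $n$, the count $N_s$ has law $\mathrm{Bin}(n,1/2)$, and $|N_s-N_t|<k$ allows it at most $k$ values. By Lemma 9 and Jensen's inequality, this event has probability at most $k\sqrt{p/(2m)}$. Summing over pairs,
$$\frac{p|A|}{p^m}\ge1-\binom p2k\sqrt{\frac p{2m}}\ge1-\frac{p^3k}{4\sqrt m}.$$
Together with Steps 1 and 2, this gives
$$\epsilon+L2^{-k/p}\ge\frac{|B|}{p^m}\ge\frac12-\frac{p^3k}{8\sqrt m}.$$
Taking $k=\lfloor2\gamma\sqrt m/p^3\rfloor$ yields $L\ge\frac\gamma42^{k/p}$, which again holds trivially if $k=0$. Hence $L\ge\frac\gamma82^{2\gamma\sqrt m/p^4}$. □
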